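# Secure betting and compressed random sensing below the ℓ₁ threshold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With a Gaussian sensing matrix, $s+1$ noiseless measurements identify an $s$-sparse signal of length $p$, whereas $\ell_1$ minimization needs about $2s\log(p/s)$. We ask how much computation makes up for missing measurements. We introduce sequential betting, which recovers any given sparse signal exactly from a fraction $\alpha$ of the $\ell_1$ sample size in $\binom ps^{\tau(\alpha)+o(1)}$ operations. Here $\tau(\alpha)=1/2-\alpha\log2$ for $\alpha\le1/2$, and $\tau(\alpha)=1-\alpha+\alpha\log\alpha$ for $\alpha\ge1/2$. Nothing is assumed about the nonzero coefficients. We then prove that this exponent is optimal, for every $\alpha$, among merging schemes, a class that covers pruned tree search and the list operations of information set decoding. We also determine the optimal exponent for equal magnitudes under noise, throughout the identifiable range when the noise-to-signal ratio is at least 0·26.

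*Some key words*: Compressed sensing; Hypercontractivity; Information set decoding; Sparse recovery; Sure independence screening; Time-sample trade-off.

## 1. INTRODUCTION

Suppose that we observe $y=\Phi x$, where $\Phi$ is an $n\times p$ matrix of independent standard normal variables with columns $\phi_j$, and the support $T$ of $x$ has $s$ elements. If $n>s$, then $x$ is almost surely the solution of
$$P_0:\quad\min\|z\|_{\ell_0}\quad\text{subject to}\quad y=\Phi z,$$
and it can be found by inspecting $\binom ps$ supports. Write $N=p/s$ and $H=s\log N$. Throughout the paper,
$$s\to\infty,\qquad N\to\infty,\qquad n/(2H)\to\alpha>0,\tag{1}$$
so that $\binom ps=e^{H+o(H)}$. The phase transition of $\ell_1$ minimization is at $\alpha=1$ (Donoho & Tanner, 2009). The range $\alpha<1$ is believed to be computationally hard (Gamarnik & Zadik, 2022; Bandeira et al., 2022). Lattice reduction is an exception when the coefficients belong to a known discrete set and the data are extremely accurate (Gamarnik et al., 2021), but it does not cover general real signals.

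Xue & Zou (2011) asked how far the randomness of $\Phi$ can be used to speed up recovery. They called a set of $n$ columns containing $T$ a secure bet, and observed that such a set reduces $P_0$ to linear algebra. Their single bet, chosen by sure independence screening (Fan & Lv, 2008), is secure with high probability when $n$ is a large multiple of $\rho^{-1}s\log p$, where $\rho=s\min_{j\in T}x_j^2/\|x\|^2$. A bet of fewer than $n$ columns can moreover be checked: almost surely, it contains $T$ if and only if it fits $y$ exactly. When one bet is not enough, we can therefore keep betting. Our question is how many bets are needed.

We say that a method has exponent $c$ if it uses $e^{cH+o(H)}$ operations. Betting at random is the decoder of Prange (1962) and has exponent one. For binary codes with sparse errors, its standard refinements do not change the leading exponent (Canto Torres & Sendrier, 2016). We know of two ways to do better over the real numbers. Guessing $(1-\alpha)s$ columns and then applying $\ell_1$ minimization gives exponent $1-\alpha$. Splitting the support into halves (Horowitz & Sahni, 1974), discretizing the coefficients and searching for near neighbours gives an approximate fit with exponent $1/2$ (Price et al., 2022).

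Our method rests on the following count. A suitable set of $fs$ true columns explains a fraction $f$ of $\|y\|^2$. A set of $fs$ irrelevant columns does so with probability about $(1-f)^{n/2}$. There are therefore about $e^{Hg(f)}$ plausible bets of this size, where
$$g(f)=f+\alpha\log(1-f).$$
We grow plausible bets one column at a time. At $f=1-\alpha$, screening can complete the correct bet. At $f=1/2$, two bets can be matched. Stopping at whichever comes first suggests the exponent
$$\tau(\alpha)=\max_{0\le f\le1/2}g(f)=\begin{cases}1/2-\alpha\log2,&0<\alpha\le1/2,\\ 1-\alpha+\alpha\log\alpha,&1/2\le\alpha<1.\end{cases}\tag{2}$$

Theorem 1 attains (2) for every signal. Theorem 2 shows that no merging scheme improves on it, however its bets are filtered, hashed and combined. Section 3 treats noisy measurements, and the proofs are in the Appendix.

## 2. THEORETICAL PROPERTIES OF SEQUENTIAL BETTING

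### 2·1. *Exact recovery*

From now on a bet is any index set $S$, and it is secure if $T\subseteq S$. Let $\Pi_S$ be the projection onto the orthogonal complement of the columns of $\Phi_S$, and let $r_S=\Pi_Sy$.

The count in § 1 can fail for unequal coefficients, because a few strong columns make every set containing them look plausible. We turn this failure to our advantage. If a list is much longer than the count predicts, most of its members contain a substantial part of the signal, and we can restart from one of them.

Fix $\epsilon\in(0,1/10)$, with $2\epsilon<\alpha-1/2$ if $\alpha>1/2$. Put
$$M=e^{\{\tau(\alpha)+8\epsilon\}H},\qquad\zeta=2^{-1/2}e^{-1/\alpha},\qquad\delta=\epsilon\zeta/2.$$
Let $k_*=\lceil s/2\rceil$ if $\alpha\le1/2$, and $k_*=\lceil(1-\alpha+2\epsilon)s\rceil$ otherwise.

Sequential betting is a recursive search that starts from $A=\emptyset$. If $r_A=0$, it returns the least squares fit on $A$ and stops. Otherwise it proposes nonempty sets $B$ by the following steps, and calls itself on each $A\cup B$ that has at most $s$ elements.

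*Step* 1. Rank the columns outside $A$ by $|\phi_j^{\mathrm T}r_A|$. For each $b\le s$, propose all subsets of size $b$ of the first $2b$ columns.

*Step* 2. Let $\mathcal L_0=\{\emptyset\}$. For $k=1,\ldots,k_*$, let $\mathcal L_k$ consist of the sets $S$, disjoint from $A$, that add one column to a member of $\mathcal L_{k-1}$ and satisfy
$$\|r_{A\cup S}\|^2\le(1-k/s+\epsilon)\|r_A\|^2.\tag{3}$$
As soon as a list has more than $2M$ members, draw $s$ of them independently and uniformly, call them leads, and go to Step 4.

*Step* 3. If $\alpha>1/2$, run the recursive search that uses only Step 1 from each $A\cup S$ with $S\in\mathcal L_{k_*}$.

If $\alpha\le1/2$, put $\lambda=n^{-1/2}\|r_A\|$. Form the points $u=\Pi_A\Phi_Sz$ for all listed $S$ and all $z\in\delta\lambda s^{-1/2}\mathbb Z^S$ with $\|z\|\le2\lambda$. Search for two points with $\|r_A-u-u'\|\le\zeta\|r_A\|$. If a pair is found, call the corresponding $S\cup S'$ a lead.

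*Step* 4. Propose every subset of a lead that has at least $\alpha\epsilon s$ elements.

The search for a pair uses the following result (Har-Peled et al., 2012). Fix $c>1$, and suppose that two lists of at most $L$ points in $\mathbb R^n$ contain a pair, one from each list, within a given distance $d$. Then a randomized algorithm finds such a pair within distance $cd$, with probability at least $1/2$, in $L^{1+2/c}n^{O(1)}$ operations. We run it $s$ times, with this time limit, on the lists $\{u\}$ and $\{r_A-u\}$, taking $d=2\delta\|r_A\|$ and $c=1/\epsilon$.

THEOREM 1. *Assume* (1) *with $\alpha<1$, and fix $\eta>0$. For sufficiently small $\epsilon$, sequential betting uses at most $\binom ps^{\tau(\alpha)+\eta}$ arithmetic operations for all large $s$. It returns $x$ with probability tending to one, uniformly over all $s$-sparse $x\in\mathbb R^p$.*

The exponent is strictly below $\min(1/2,1-\alpha)$ for every $\alpha$; see Table 1. For $\alpha\le1/2$ the cost is essentially $\{\binom ps/2^n\}^{1/2}$, so every two measurements halve it. As $\alpha\to1$, we have $\tau(\alpha)\sim(1-\alpha)^2/2$, so a small shortage of measurements has only a second-order cost. The ratio $\rho$ plays no role.

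Table 1. *Exponents of the running time; exhaustive search has exponent one*

| $\alpha$ | 0·10 | 0·25 | 0·50 | 0·75 | 0·90 |
|---|---|---|---|---|---|
| Better of the two earlier methods | 0·500 | 0·500 | 0·500 | 0·250 | 0·100 |
| Sequential betting | 0·431 | 0·327 | 0·153 | 0·034 | 0·005 |

Tree search was used for sparse recovery by Kwon et al. (2014), with guarantees under restricted isometry conditions. Rule (3) resembles linear pruning in lattice enumeration (Gama et al., 2010), and the pair search follows Price et al. (2022). Theorem 1 is asymptotic, and the lists require exponential memory.

### 2·2. *Optimality*

Step 3 matches bets in the simplest possible way. Modern decoders merge lists at several levels, add columns that later cancel (Becker et al., 2012), and hash partial solutions that are only weakly correlated (May & Ozerov, 2015). The next definition allows all these devices.

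DEFINITION 1. *A merging scheme of width $m$ assigns to each bet $S$ with $|S|\le m$ two finite subsets $L(S)$ and $R(S)$ of a countable set of labels. They may be arbitrary measurable functions of $S$, $y$, $\Phi_S$ and a common independent random seed. All singletons are generated. If $S$ and $S'$ are generated, $L(S)\cap R(S')\ne\emptyset$ and $|S\cup S'|\le m$, then $S\cup S'$ is generated. The work of the scheme is*
$$W=p+\sum_S\{|L(S)|+|R(S)|\}+\sum_{S,S'}|L(S)\cap R(S')|,$$
*where the sums are over generated bets.*

A label is a bucket of a hash table. The scheme pays for each insertion and each collision, but computing the labels is free. A bet is discarded by giving it no labels, and is extended in every possible way by sharing a label with all singletons. Columns that cancel simply remain in the bet. The depth of merging is unrestricted, and merged bets may overlap.

THEOREM 2. *Assume* (1) *with $\alpha<1$, and fix $\eta>0$. Let the nonzero values of $x$ be known and placed at uniformly random positions.*

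(i) *If $\rho\to1$, every merging scheme of width $sN^{o(1)}$ with $E(W)\le\binom ps^{\tau(\alpha)-\eta}$ generates a secure bet with probability tending to zero.*

(ii) *If $\rho=1$, some merging scheme of width $s$ with $E(W)\le\binom ps^{\tau(\alpha)+\eta}$ generates $T$ with probability tending to one.*

The width in (i) allows bets of size $n$, and the condition $\rho\to1$ allows generic real coefficients. The scheme in (ii) is a simplified form of Steps 2 and 3, without restarts. The lower bound concerns the expected work of merging schemes; it is not a lower bound for all algorithms.

Information inequalities and hypercontractivity have been used to bound the cost of hashing by Dubiner (2010) and O'Donnell et al. (2014). Kirshanova & Laarhoven (2021) obtained such bounds for the near-neighbour step within given sieving and decoding algorithms. Theorem 2 optimizes over the whole pattern of merges as well. Its proof shows that any merge carrying a bet past the critical overlap with $T$ either produces too many false bets or requires too much hashing.

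## 3. SEQUENTIAL BETTING AND ROBUST COMPRESSED SENSING

Now let $y=\Phi x+\sigma\xi$, where $\xi$ is an independent standard normal vector. Let the noise-to-signal ratio $\kappa=\sigma^2/\|x\|^2$ be fixed and known. Put $V=1+\kappa$ and
$$g_\kappa(f)=f+\alpha\log(1-f/V),\qquad\tau_-=\max_{0\le f\le\min(1,V/2)}g_\kappa(f),\qquad\tau_+=\max_{0\le f\le1}g_\kappa(f).$$

THEOREM 3. *In the noisy model, for every $\alpha>0$, Theorem* 2(i) *holds with $\tau_-$ in place of $\tau(\alpha)$, and Theorem* 2(ii) *holds with $\tau_+$. If $\max(\kappa,V/2)\le\alpha\le V$, then*
$$\tau_-=\tau_+=1+\kappa-\alpha+\alpha\log\frac{\alpha}{1+\kappa}.\tag{4}$$

The scheme attaining $\tau_+$ computes its labels in $e^{o(H)}$ operations per bet. Suppose that we report its best-fitting bet of size $s$. Outside an event of vanishing probability, this recovers $T$ whenever exhaustive best subset selection does.

For equal magnitudes, consistent support recovery by any method requires $\alpha\log(1+1/\kappa)\ge1$ (Wang et al., 2010). This implies $\alpha>\kappa$. It also implies $\alpha\ge V/2$ when $(1+\kappa)\log(1+1/\kappa)\le2$, which holds for $\kappa\ge0{\cdot}26$. At these noise levels, (4) is the optimal exponent of merging schemes from the identifiability threshold up to $\alpha=1+\kappa$, where it vanishes. For smaller positive $\kappa$ and $\alpha<V/2$, the two bounds differ, and we have not determined the optimal exponent.

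## APPENDIX

We begin with some elementary facts and two lemmas. We have $\binom pk\le N^ks^k/k!\le N^ke^s$. Under (1), polynomials in $p$ and quantities of order $(n/s)^{O(s)}$ are $e^{o(H)}$.

Since $s/n\to0$, the singular values of $n^{-1/2}[\Phi_T,\xi]$ are $1+o(1)$ with probability tending to one (Davidson & Szarek, 2001). Call this event $\mathcal E$. The eigenvalues of a Schur complement of a positive definite matrix lie between its extreme eigenvalues. Hence on $\mathcal E$, uniformly over $A\subseteq T$,
$$\|n^{-1}\Phi_{T\setminus A}^{\mathrm T}\Pi_A\Phi_{T\setminus A}-\mathrm{Id}\|=o(1),\qquad\|r_A\|^2=\{1+o(1)\}\,n(\|x_{T\setminus A}\|^2+\sigma^2).\tag{A1}$$

LEMMA 1. *Let $|S|\le3s$ and $t\ge0$. Conditionally on $(y,\Phi_T)$, if $r_{S\cap T}\ne0$, then*
$$\mathrm{pr}(\|r_S\|^2\le t\|r_{S\cap T}\|^2)\le(en/s)^{2s}\,t^{(n-|S|)/2-1}.$$

*Proof.* This is immediate if $S\subseteq T$. Otherwise, by rotational invariance, the ratio $X$ of the squared norms has the beta distribution with parameters $a=(n-|S|)/2$ and $b=|S\setminus T|/2$. Apply Markov's inequality, using
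$$E(X^{1-a})=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b+1)}\le\left\{\frac{e(a+b)}b\right\}^b\le(en/s)^{2s}.\qquad\square$$

LEMMA 2. *Let $I(z)=-\log(1-z)$ and $h(z)=z-\beta I(z)$, where $\beta>0$. If $0<a,b\le t<1/2$, $a+b>t$ and $h(t)\ge0$, then*
$$\max\{h(a+b),\ (1-b)h(a)+(1-a)h(b)\}\ge h(t).$$

*Proof.* Put $u=a+b$, $X=u-2ab$ and $Y=(1-b)I(a)+(1-a)I(b)$. The second expression in the maximum is $X-\beta Y$. Concavity gives $h(z)\ge zh(t)/t$ on $[0,t]$, so $X-\beta Y\ge Xh(t)/t$. This settles the case $X\ge t$.

Otherwise $t=\theta X+(1-\theta)u$, where $\theta=(u-t)/(2ab)\in(0,1)$. It suffices to show that $\theta Y+(1-\theta)I(u)\le I(t)$, since a convex combination of the two expressions is then at least $h(t)$. Equivalently, we need
$$2\,\frac{I(u)-I(t)}{u-t}\le F,\qquad F=\frac{I(u)-Y}{ab}=\frac1{ab}\log\left(1+\frac{ab}{1-u}\right)+\frac{I(a)}a+\frac{I(b)}b.\tag{A2}$$

Suppose that $u\le1/2$. The left side of (A2) is at most $2/(1-u)$. Using $\log(1+z)\ge z-z^2/2$, $ab\le u^2/4$ and $I(z)/z\ge1+z/2$, we obtain
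$$F\ge\frac1{1-u}-\frac{u^2}2+2+\frac u2\ge\frac2{1-u}.$$

Suppose that $u>1/2$, and put $v=1-u\in(0,1/2)$ and $\ell=-\log(2v)$. By convexity of $I$, the left side of (A2) is at most its value at $t=1/2$, which is $4\ell/(1-2v)$. For fixed $u$, $F$ is smallest at $a=b$, because its first term decreases in $ab$ and $I(z)/z$ is convex. Thus
$$F\ge4\{\ell-v\log2+(1+v)\log(1+v)\}/(1-v)^2,$$
and it remains to prove that
$$(1-2v)\{(1+v)\log(1+v)-v\log2\}\ge v^2\ell.$$
The inequality $\log(1+v)\ge2v/(2+v)$ gives $(1+v)\log(1+v)\ge v(1+2v/5)$. Also $\ell\le(1-2v)(2v)^{-1/2}$. It is therefore enough that
$$1-\log2+2v/5-(v/2)^{1/2}\ge0.$$
The left side decreases on $(0,1/2]$ and equals $7/10-\log2>0$ at $v=1/2$. $\square$

*Proof of Theorem* 1. We first bound the running time. A call makes at most $4^b$ proposals of size $b$ in Step 1. In Step 4 it makes at most $s2^{s+1}$ proposals, all of size at least $\alpha\epsilon s$. It thus makes at most $K^b$ proposals of size $b$, for a constant $K$. There are at most $\sum_{j\le s}(2K)^j=e^{O(s)}$ calls, and the same bound holds for each search that uses only Step 1.

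Only lists with at most $2M$ members are extended or passed to Step 3, and each listed set carries $e^{O(s)}$ grid vectors. The total cost is therefore at most $M^{1+2\epsilon}e^{o(H)}$, as required.

We next establish three properties of the data. For $A\subsetneq T$ and $C\subseteq T\setminus A$, put
$$w_A(C)=\|x_C\|^2/\|x_{T\setminus A}\|^2,\qquad\omega_j=\phi_j^{\mathrm T}r_A/(n^{1/2}\|r_A\|).$$
On $\mathcal E$, (A1) gives, uniformly in $A$ and $C$,
$$\sum_{j\in C}\omega_j^2=w_A(C)+o(1),\qquad\frac{\|r_{A\cup C}\|^2}{\|r_A\|^2}=1-w_A(C)+o(1).\tag{A3}$$
Call a set $S$ disjoint from $A$ poor if $w_A(S\cap T)\le2\epsilon$. With probability tending to one, the following hold for all $A\subsetneq T$.

(a) Every $B\subseteq T^c$ with $|B|\le s$ satisfies $\sum_{j\in B}\omega_j^2\le|B|/(\alpha s)+\epsilon/2$.

(b) For each $k\le k_*$, at most $M$ poor sets of size $k$ satisfy (3).

(c) No poor set with $|S|\le s+1$ satisfies $\|r_{A\cup S}\|\le\zeta\|r_A\|$.

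To prove these, condition on $\Phi_T$ and work on $\mathcal E$. If $|B|=k$, then $n\sum_B\omega_j^2$ is $\chi_k^2$. Use the Chernoff bound $\mathrm{pr}(\chi_k^2>z)\le\theta^{-k/2}e^{-(1-\theta)z/2}$ with $\theta=1/\log N$. It shows that a given pair $(A,B)$ violates (a) with probability at most $N^{-k}e^{-\alpha\epsilon H/2+o(H)}$. There are at most $2^sN^ke^s$ such pairs, so (a) follows.

For a poor set, (A3) gives $\|r_{A\cup(S\cap T)}\|^2\ge(1-3\epsilon)\|r_A\|^2$. Apply Lemma 1 to $A\cup S$ with
$$t=\frac{1-k/s+\epsilon}{1-3\epsilon}\le(1-k/s)e^{7\epsilon}.$$
The expected number of poor sets in (b) is at most $\exp[\{g(k/s)+7\epsilon+o(1)\}H]$, and $g(k/s)\le\tau(\alpha)+o(1)$. Markov's inequality and a union bound over $A$ and $k$ give (b). Taking $t=2\zeta^2=e^{-2/\alpha}$ instead, each of the $e^{H+o(H)}$ pairs $(A,S)$ violates (c) with probability at most $e^{-2H+o(H)}$. This proves (c).

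Assume $\mathcal E$ and (a)–(c). We show that a call at $A\subsetneq T$ either finds $x$ or proposes a nonempty subset of $T\setminus A$, except with probability $2^{-s}$.

Call $A$ easy if $w_A(C)>|C|/(\alpha s)+\epsilon$ for some $C\subseteq T\setminus A$. In that case, by (A3) and (a), the $|C|$ largest values of $\omega_j^2$ in $T\setminus A$ have a greater sum than the $|C|$ largest in $T^c$. For some $b$, the $b$th largest value in $T\setminus A$ therefore exceeds the $b$th largest in $T^c$. The first $2b$ columns then include $b$ true columns, and Step 1 proposes them.

Suppose that $A$ is not easy. Any set $S$ that is not poor then satisfies
$$2\epsilon<w_A(S\cap T)\le|S\cap T|/(\alpha s)+\epsilon.$$
If such a set is a lead, Step 4 proposes $S\cap T$. If a list exceeds $2M$ members, then by (b) one of the sampled leads is not poor, except with probability $2^{-s}$. It remains to consider the case in which Step 3 is reached. Order $T\setminus A$ by decreasing magnitude, so that its first $k$ elements have weight $w_A$ at least $k/s$.

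Let $\alpha>1/2$. Every proper subset of $T$ that omits at most $(\alpha-2\epsilon)s$ columns is easy, as is seen by taking $C$ to be all the omitted columns. Hence $|T\setminus A|>(\alpha-2\epsilon)s\ge k_*$. By (A3), the initial segments of the ordering satisfy (3), so the segment $S$ of length $k_*$ is listed. Every proper subset of $T$ containing $A\cup S$ is easy. The search from $A\cup S$ therefore reaches $T$.

Let $\alpha\le1/2$, and split $T\setminus A$ into the elements of odd and of even rank. Since $A$ is not easy, the largest single weight is at most $\epsilon+o(1)$. Twice the weight of the first $k$ elements of either half is at least the sum of the $2k$ largest weights, padded with zeros, minus the largest weight. These $k$ elements thus have weight at least $k/s-\epsilon/2-o(1)$. By (A3), both halves are listed.

Round the coefficients of the two halves towards zero on the grid. The total error has norm at most $\delta\lambda$, so by (A1) the resulting points satisfy $\|r_A-u-u'\|\le2\delta\|r_A\|$. Except with probability $2^{-s}$, the pair search returns a lead with $\|r_{A\cup S\cup S'}\|\le\zeta\|r_A\|$. By (c), this lead is not poor.

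Following at most $s$ successful calls leads to $T$, so the conditional failure probability is at most $s2^{-s}$. Finally, if $|S|\le s$ and $T\not\subseteq S$, then $y$ has a nondegenerate normal component independent of $\Phi_S$, so $r_S\ne0$ almost surely. The algorithm therefore returns no incorrect answer. None of the bounds depends on $x$. $\square$

*Proof of the lower bounds in Theorems* 2 *and* 3. We allow $\kappa\ge0$ and write $g$ for $g_\kappa$. There is nothing to prove if $\alpha\ge V$. Otherwise fix $0<t_0<\min(1,V/2,V-\alpha)$. By continuity, it suffices to show that
$$\mathrm{pr}(\text{a secure bet is generated})\le o(1)+E(W)e^{-Hg(t_0)+o(H)}.\tag{A4}$$

Scale the nonzero values $\mu_1,\ldots,\mu_s$ so that $\sum\mu_i^2=s$, and let $J=(J_1,\ldots,J_s)$ be their positions. For $C\subseteq\{1,\ldots,s\}$, write $J_C$ for the corresponding positions, $\Psi_C$ for their columns, and $f_C=s^{-1}\sum_C\mu_i^2$. Then $|f_C-|C|/s|\le1-\rho=o(1)$.

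Let $P$ be the true law. Let $Q$ be the law under which $y$, $\Phi$, $J$ and the seed are independent, with the same marginals. Whether a bet is generated depends only on its own indices and columns, $y$ and the seed. Hence the terms of $W$ that involve no column of $T$ have the same expectation under $P$ and $Q$. Under $Q$, the support avoids a given set of at most $2m$ columns with probability at least $2^{-s}$. Therefore
$$\bar W=E_Q(W)\le2^sE_P(W).\tag{A5}$$

For $f_C\le2t_0<V$, the likelihood ratio of $(y,\Psi_C)$ under $P$ and $Q$ is given by
$$\log\Lambda_C=-\frac n2\log\left(1-\frac{f_C}V\right)+\frac{\|y\|^2}{2sV}-\frac{\|y-\sum_C\mu_i\phi_{J_i}\|^2}{2s(V-f_C)}.$$
Put $K_C=(1-f_C/V)^{-\alpha H}$ and $G_C=\{|\log(\Lambda_C/K_C)|\le\nu H\}$. Under $P$, both quadratic terms are distributed as $\chi_n^2/2$. As $n/s\to\infty$, a union bound shows that the intersection $G$ of all these events has probability tending to one, if $\nu\to0$ slowly enough.

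Say that a bet $S$ has overlap $f_C$ if $S\cap T=J_C$. Singletons have overlap $o(1)$, and a secure bet has overlap one. In a derivation of a secure bet, consider the first set with overlap above $t_0$. It is the union of generated sets $S,S'$ that share a label, with
$$S\cap T=J_{D\cup A},\qquad S'\cap T=J_{D\cup B},\qquad f_{D\cup A},\,f_{D\cup B}\le t_0<f_{D\cup A\cup B},$$
for disjoint $D,A,B$. There are at most $4^s$ such triples, and we fix one.

Let $\mathcal U$ be the union of $L(S)$ over generated $S$ with $S\cap T=J_{D\cup A}$. Let $\mathcal V$ be the union of $R(S')$ over generated $S'$ with $S'\cap T=J_{D\cup B}$. We must bound
$$\pi=P(\mathcal U\cap\mathcal V\ne\emptyset,\ G).$$
Let $Z$ consist of $y$, $J$, the seed, $\Phi_{T^c}$ and $\Psi_D$. Then $\mathcal U$ is a function of $(Z,\Psi_A)$, and $\mathcal V$ is a function of $(Z,\Psi_B)$.

Under $Q$, the generated bets and their labels are independent of $J$. A fixed set of at most $2m$ columns contains $J_C$ with probability at most $(2m/p)^{|C|}=e^{-Hf_C+o(H)}$. Summing over the terms of $W$ gives
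$$\begin{gathered}E_Q|\mathcal U|\le\bar We^{-Hf_{D\cup A}+o(H)},\qquad E_Q|\mathcal V|\le\bar We^{-Hf_{D\cup B}+o(H)},\\ E_Q|\mathcal U\cap\mathcal V|\le\bar We^{-Hf_{D\cup A\cup B}+o(H)}.\end{gathered}\tag{A6}$$
The likelihood ratio of $(Z,\Psi_A,\Psi_B)$ is $\Lambda_{D\cup A\cup B}$. Changing measure on $G_{D\cup A\cup B}$ yields our first bound,
$$\pi\le\bar W\exp\{-Hg(f_{D\cup A\cup B})+o(H)\}.\tag{A7}$$

The second bound uses the two-function form of Gaussian hypercontractivity (Nelson, 1973). If jointly normal vectors $X_1,X_2$ have largest canonical correlation $c$, then
$$\mathrm{pr}(X_1\in F_1,X_2\in F_2)\le\mathrm{pr}(X_1\in F_1)^{\theta_1}\,\mathrm{pr}(X_2\in F_2)^{\theta_2}$$
whenever $\theta_1,\theta_2\in(0,1]$ and $(1/\theta_1-1)(1/\theta_2-1)\ge c^2$.

Put $a=f_A/(V-f_D)$, $b=f_B/(V-f_D)$ and $t=(t_0-f_D)/(V-f_D)$. Then $0<a,b\le t<1/2$ and $a+b>t$. Under $P$ and given $Z$, the rows of $(\Psi_A,\Psi_B)$ are independent normal vectors with covariance $\mathrm{Id}-vv^{\mathrm T}$, where $v_i=\mu_i\{s(V-f_D)\}^{-1/2}$. Since $\|v_A\|^2=a$ and $\|v_B\|^2=b$,
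$$c^2=\frac{ab}{(1-a)(1-b)}.$$
We may thus take $\theta_1=1-b$ and $\theta_2=1-a$.

For a label $\ell$, let $q_\ell=Q(\ell\in\mathcal U\mid Z)$ and $q'_\ell=Q(\ell\in\mathcal V\mid Z)$. The conditional likelihood ratio of $\Psi_A$ is $\Lambda_{D\cup A}/\Lambda_D$. Hence, on $G_D$,
$$P(\ell\in\mathcal U,\ G_{D\cup A}\mid Z)\le e^{2\nu H}(K_{D\cup A}/K_D)\,q_\ell,$$
and similarly for $\mathcal V$. Apply hypercontractivity to each label, sum, and change the measure of $Z$ on $G_D$. This gives
$$\pi\le e^{o(H)}K_D\left(\frac{K_{D\cup A}}{K_D}\right)^{1-b}\left(\frac{K_{D\cup B}}{K_D}\right)^{1-a}E_Q\sum_\ell q_\ell^{1-b}(q'_\ell)^{1-a}.$$
The summand equals $q_\ell^a(q'_\ell)^b(q_\ell q'_\ell)^{1-a-b}$. Under $Q$, the sets $\mathcal U$ and $\mathcal V$ are independent given $Z$. Hölder's inequality therefore bounds the last expectation by
$$(E_Q|\mathcal U|)^a(E_Q|\mathcal V|)^b(E_Q|\mathcal U\cap\mathcal V|)^{1-a-b}.$$

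Let $h$ be as in Lemma 2 with $\beta=\alpha/(V-f_D)$, so that
$$g\{f_D+(V-f_D)z\}=g(f_D)+(V-f_D)h(z).$$
Substituting (A6), we obtain
$$\pi\le\bar W\exp\Big(-H\big[g(f_D)+(V-f_D)\{(1-b)h(a)+(1-a)h(b)\}\big]+o(H)\Big).\tag{A8}$$
Bound (A7) has the same form, with $h(a+b)$ in the braces. Since $g$ increases on $[0,t_0]$, we have $h(t)\ge0$. By Lemma 2, one of the two bounds is at most $\bar We^{-Hg(t_0)+o(H)}$. All error terms are uniform in the triple. Summing over triples and using (A5) proves (A4). $\square$

*Proof of the upper bounds in Theorems* 2 *and* 3. Scale the magnitudes to one and fix a small $\epsilon>0$. Call a set $S$ with $|S|\le s$ regular if every $C\subseteq S$ satisfies
$$(1-\epsilon)n(sV-|C|)\le\|r_C\|^2\le(1+\epsilon)n(sV-|C|).$$
Regularity can be checked from $(y,\Phi_S)$ in $e^{o(H)}$ operations. By (A1), $T$ and all its subsets are regular with probability tending to one.

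If $S\ne T$ is regular and has $fs$ columns outside $T$, then
$$\frac{\|r_S\|^2}{\|r_{S\cap T}\|^2}\le\frac{1+\epsilon}{1-\epsilon}\left(1-\frac fV\right).$$
At most $2^sN^{fs}e^s$ sets have $fs$ columns outside $T$. By Lemma 1, the expected number of regular sets among them is at most
$$\exp[H\{f+(\alpha-\epsilon)\log(1-f/V)+O(\epsilon)\}].\tag{A9}$$

Put the label 0 in $R(S)$ for every singleton, and in $L(S)$ for every regular set of size below $s$. This scheme generates every nonempty regular set, and its work is at most $2p$ plus $p+1$ times their number. Summing (A9) over $f\le1$ and taking $\epsilon$ small gives the exponent $\tau_+$. This proves the upper bound in Theorem 3, and also Theorem 2(ii) for $\alpha\ge1/2$. Formula (4) follows because $g_\kappa$ is maximized at $f=V-\alpha$.

For $\kappa=0$ and $\alpha<1/2$, extend only regular sets of size below $\lceil s/2\rceil$. Then (A9) is needed only for $f\le1/2+o(1)$. Use the cells of a cubic grid in $\mathbb R^n$ as further labels. For regular $S$ of size $\lceil s/2\rceil$, put in $L(S)$ the cells containing $\Phi_Sz$, for $z\in\{-1,1\}^S$. For regular $S'$ of size $\lfloor s/2\rfloor$, put in $R(S')$ the cells containing $y-\Phi_{S'}z'$, for $z'\in\{-1,1\}^{S'}$.

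If $T$ is regular, complementary halves of $T$ share a label, so $T$ is generated. Extending $z$ and $z'$ by zeros, at most $2^s$ pairs satisfy $z+z'=x$. For every other pair the two vectors differ almost surely, so a sufficiently fine grid makes the expected number of other matches at most one. The expected work is therefore at most $\exp[\{\tau(\alpha)+O(\epsilon)\}H]$. $\square$
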